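\documentclass[reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,esint}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\I}{\mathbb I}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\Hn}{\mathcal H^{N-1}}
\newcommand{\Cm}{\mathcal C}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Edges and staircasing in real order total variation denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

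\begin{document}

\begin{abstract}
Total variations of fractional order are used in imaging because they are believed to preserve edges and to avoid staircasing. We examine both beliefs for the Riemann--Liouville semi-norms $TV^r_{\ell^p}$. The first is false for the isotropic model. For $0<r<1$, $1<p<\infty$ and any regularization parameter, exactly two of the $2^N$ open orthants of normal directions can carry edges. Across hypersurfaces with normals in the other orthants, the denoised version of any bounded $BV$ image is H\"older continuous in the mean, with every exponent below $r$. For $p=1$ all orthants can carry edges. The second belief is true in the following sense: at every non-integer order, under Gaussian noise, the denoised image almost surely equals a nonzero polynomial on no open set.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A variational method in image processing should keep the boundaries of objects sharp and gradual shading gradual. The standard test is denoising. Given a corrupted image $f\in L^2(Q)$ on $Q:=(0,1)^N$, $N\ge2$, the \emph{ROF} model \cite{ROF} returns the minimizer of $\frac12\norm{u-f}^2_{L^2}+\alpha TV(u)$. Its behaviour is well understood. Edges of any orientation can survive, and for bounded $BV$ data no new edges are created \cite{CCN}. However, it produces spurious flat regions, an artifact known as \emph{staircasing} \cite{Nik,Jal}.

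Derivatives of fractional order were brought into the subject to keep the edges and lose the artifact. A large numerical literature reports that they do so; see \cite{BF,ZC} and the survey \cite{YCZC}. Following the analysis of Zhang and Chen \cite{ZC}, Liu, Lu and He \cite{LLH} studied the family below as regularizers and loss functions. Liu and Lu \cite{LL} proposed to learn its parameters $r$ and $p$ from data.

\begin{define}\label{def:TV}
Let $r=k+s$ with $k\in\N\cup\{0\}$ and $s\in(0,1)$, and let $p\in[1,\infty]$. Let $\nabla^s=(\partial_1^s,\dots,\partial_N^s)$ be the vector of left-sided Riemann--Liouville partial derivatives. The \emph{$r$-order total variation} of $u\in L^1(Q)$ is
\[
TV^r_{\ell^p}(u):=|\nabla^k\nabla^su|_p(Q),
\]
the variation being taken with respect to the $\ell^p$-norm of the entries. It is $+\infty$ if $\nabla^k\nabla^su$ is not a finite measure on $Q$. For $\alpha>0$, the \emph{denoised image} is
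\begin{equation}\label{eq:ROF}
u_f:=\argmin\Big\{\tfrac12\norm{u-f}^2_{L^2(Q)}+\alpha TV^r_{\ell^p}(u):\ u\in L^2(Q)\Big\}.
\end{equation}
\end{define}

The cases $p=2$ and $p=1$ are called \emph{isotropic} and \emph{an-isotropic}. The theory in \cite{ZC,LLH,LL} concerns existence, lower semi-continuity and compactness, and does not say what $u_f$ looks like. In this article we study its edges and its flat regions. Edges are possible only if $r<1$ (Remark \ref{rem:high}), and the answer then depends on their orientation.

\begin{define}
A unit vector $\nu\in\R^N$ is \emph{oblique} if none of its components vanishes. An oblique vector is \emph{aligned} if all its components have the same sign, and \emph{mixed} otherwise.
\end{define}

Thus two of the $2^N$ open orthants are aligned. We write $J_u$ for the jump set of $u$ and $\nu_u$ for its normal, $S_u$ for the approximate discontinuity set, and $\tilde u$ for the approximate limit \cite[Section 3.6]{AFP}.

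\begin{theorem}[see Theorem \ref{thm:edges}]\label{thm:A}
Let $r=s\in(0,1)$ and $\alpha>0$.
\begin{enumerate}[1.]
\item If $1<p\le\infty$, then on any open set where $f$ is bounded, $\Hn$-almost no jump point of $u_f$ has a mixed normal.
\item If $1<p<\infty$, every aligned vector is the normal of an edge which, for a suitable datum, is preserved with its full contrast. If $p=1$, this holds for every oblique vector.
\end{enumerate}
\end{theorem}

The absence of jump points does not by itself show that an edge is blurred, because a function with finite $TV^s$ can have much worse singularities and need not have traces. Our main result shows that the model is smoothing in the mixed directions.

\begin{theorem}[see Theorem \ref{thm:holder}]\label{thm:B}
Let $r=s\in(0,1)$, $1<p<\infty$ and $f\in BV(Q)\cap L^\infty(Q)$. Let $\Sigma\subset Q$ be a compact subset of a $C^1$ hypersurface with mixed normals. Then $S_{u_f}\cap\Sigma$ has Hausdorff dimension at most $N-1-s$. Moreover, for every $\beta<s$ there is $C$ such that
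\[
\int_\Sigma|\tilde u_f(x+y)-\tilde u_f(x)|\,d\Hn(x)\le \frac C\alpha\,|y|^\beta
\]
for all $\alpha\in(0,1]$ and all small $y\in\R^N$.
\end{theorem}

For example, let $f$ be the indicator function of a disc in the square. However small $\alpha$ is, the isotropic model blurs two opposite quarters of the circle. On compact sub-arcs of these quarters the blur has width at least $c\,\alpha^{1/\beta}$. So the exponent $p$, which does not affect the underlying function space, decides which edges can be reconstructed, and only $p=1$ admits all oblique orientations.

On staircasing, the expectation of the literature is correct.

\begin{theorem}[see Theorem \ref{thm:stair}]\label{thm:C}
Let $r\notin\N$ and $1<p<\infty$, or let $r<1$ and $p=1$. Let $f$ be a clean image in $L^2(Q)$ plus Gaussian noise whose Cameron--Martin space contains $C_c^\infty(Q)$. Then, almost surely, there is no nonempty open set on which $u_f$ is a nonzero constant, or more generally a nonzero polynomial.
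\end{theorem}

The mechanism behind Theorem \ref{thm:A} is simple. The derivative $\partial_i^s$ of a step function lives on one side of the edge, and the sign of $\nu_i$ determines which side. At a mixed edge $\nabla^su$ therefore points in different directions on the two sides. Blurring at scale $h$ then lowers $TV^s$ by an amount of order $h^{1-s}$, at a cost of order $h$. Theorem \ref{thm:B} needs more, and neither a coarea formula nor a comparison principle is available. We use a group of M\"obius maps of the cube to show that the direction of $\nabla^su_f$ is nearly constant at small scales. A fractional gradient of nearly constant direction is nearly invariant along some line, and this line is always transversal to a mixed hypersurface. Hence $\nabla^su_f$ cannot concentrate there.

We know of no earlier theorem on edges or staircasing for these semi-norms. The closest results on edges are those of Valkonen \cite{Val} and of Chambolle and \L asica \cite{CL}. They prove $J_u\subset J_f$ for regularizers which are stable under inner variations, and from them we take the idea of comparing $u$ with averages of its deformations. Leaci and Tomarelli \cite{LT} address the orientation dependence of one-sided derivatives by combining left and right ones (compare Remark \ref{rem:sym}). Geometric results for Gagliardo-type regularizers, which do obey comparison principles, are in \cite{NO,Bes,IM}. The principle that a differential constraint makes a measure of almost constant direction more regular is due to De Philippis and Rindler \cite{DR}, and Proposition \ref{prop:decay} is a nonlocal, quantitative relative of it. Theorem \ref{thm:C} builds on Nikolova's observation \cite{Nik} that staircasing comes from the non-differentiability of the regularizer.

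We do not classify normals lying in a coordinate hyperplane. Nor do we prove that every aligned edge of a given datum survives, or that no new aligned edge is created.

Section \ref{sec:pre} fixes notation and collects elementary facts. Theorems \ref{thm:A}, \ref{thm:B} and \ref{thm:C} are proved in Sections \ref{sec:edges}, \ref{sec:holder} and \ref{sec:stair}, which can be read independently of each other.

\section{Preliminary results on fractional order derivatives}\label{sec:pre}

Functions on $Q$ are extended by zero, and $\langle\cdot,\cdot\rangle$ and $\norm\cdot$ refer to $L^2(Q)$. Distances are Euclidean. Values and variations of fractional gradients are measured in $|\cdot|_p$, and $p'$ is the conjugate exponent. We usually write $TV^r$ for $TV^r_{\ell^p}$. The open $h$-neighbourhood of a set $\Sigma$ is $\Sigma_h$, and $H$ is the Heaviside function.

We use the Marchaud form of the derivatives \cite[Sections 5, 7 and 13]{SKM}. With $c_s:=s/\Gamma(1-s)$ and $\varphi\in C_c^\infty(\R^N)$,
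\begin{equation}\label{eq:marchaud}
\partial_i^s\varphi(x)=c_s\int_0^\infty\frac{\varphi(x)-\varphi(x-te_i)}{t^{1+s}}\,dt,\qquad
\partial_{i,R}^s\varphi(x)=c_s\int_0^\infty\frac{\varphi(x)-\varphi(x+te_i)}{t^{1+s}}\,dt .
\end{equation}
For $v\in L^1(\R^N)+L^\infty(\R^N)$, $\partial_i^sv$ is the distribution $\varphi\mapsto\int v\,\partial^s_{i,R}\varphi\,dx$. If $v\in L^1$, its Fourier transform is $(\ii\xi_i)^s\hat v$, with the principal branch. If $v$ vanishes for $x_i<0$, then $\partial_i^sv=\partial_i\I_i^{1-s}v$, where $\I_i^\gamma$ is convolution with $t_+^{\gamma-1}/\Gamma(\gamma)$ in the $i$-th variable. In one variable we write $d^s$, $d_R^s$, $\I^\gamma$, and $\I^\gamma_R$ for the right-sided integral. Thus
\begin{equation}\label{eq:dual}
TV^s(u)=\sup\Big\{\int_Qu\sum_i\partial^s_{i,R}\varphi_i\,dx:\ \varphi\in C_c^\infty(Q;\R^N),\ |\varphi|_{p'}\le1\Big\}.
\end{equation}
This is the definition in \cite{LLH}, up to a constant factor which we absorb into $\alpha$.

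Since $TV^r$ is convex and lower semi-continuous on $L^2(Q)$, the minimizer $u=u_f$ exists, is unique, and is characterized by $(f-u)/\alpha\in\partial TV^r(u)$. That is,
\begin{equation}\label{eq:opt}
\alpha TV^r(u)\le\alpha TV^r(v)+\langle f-u,u-v\rangle\qquad\text{for all }v\in L^2(Q).
\end{equation}
Taking $v=0$, and adding the inequalities for two data $f$ and $g$, we get
\begin{equation}\label{eq:apriori}
\norm{u_f}\le\norm f,\qquad \alpha TV^r(u_f)\le\norm f^2,\qquad \norm{u_f-u_g}^2\le\langle f-g,u_f-u_g\rangle .
\end{equation}

The next two formulas follow directly from \eqref{eq:marchaud}.

\begin{lemma}\label{lem:formulas}
\begin{enumerate}[1.]
\item For $\eta\in C_c^\infty(\R^N)$ and $v\in L^1+L^\infty$ we have $\nabla^s(\eta v)=\eta\nabla^sv+\Cm[\eta]v$, where
\[
\Cm_i[\eta]v(x):=c_s\int_0^\infty\frac{\eta(x)-\eta(x-te_i)}{t^{1+s}}\,v(x-te_i)\,dt .
\]
\item Let $d(x)=(x-x_0)\cdot\nu$, $A_i:=(\nu_i)_+^s$ and $B_i:=(\nu_i)_-^s$. Then
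\begin{equation}\label{eq:step}
\nabla^sH(d)=\frac{|d|^{-s}}{\Gamma(1-s)}\big(A\,1_{\{d>0\}}-B\,1_{\{d<0\}}\big).
\end{equation}
\end{enumerate}
\end{lemma}

The commutator is bounded along lines. Below, $x'$ denotes the variables other than $x_i$.

\begin{lemma}\label{lem:comm}
If $u\in L^1(Q)$ and $\eta\in C_c^\infty(\R^N)$, then
\[
\int_{\R^{N-1}}\sup_{x_i}|\Cm_i[\eta]u|\,dx'\le C_\eta\big(\norm u_{L^1(Q)}+TV^s(u)\big).
\]
\end{lemma}

\begin{proof}
We may assume $TV^s(u)<\infty$. The function $w=\I_i^{1-s}u\in L^1(Q)$ satisfies $\partial_iw=\partial_i^su$. So $w(\cdot,x')\in BV(0,1)$ for a.e.\ $x'$, and the $BV$ norms have integral at most $C(\norm u_{L^1}+TV^s(u))$. On such a line put $\kappa=w(0+)\delta_0+w'$. Then $\I^{1-s}u=\I^1\kappa$ on $(0,1)$, hence $u=\I^s\kappa$ there. Therefore
\[
|\Cm_i[\eta]u|\le C_\eta\I^{1-s}|u|\le C_\eta\I^1|\kappa|\le C_\eta\norm{w(\cdot,x')}_{BV}.\qedhere
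\]
\end{proof}

\begin{remark}\label{rem:high}
If $r>1$ and $TV^r(u)<\infty$, then in this proof also $w'\in BV(0,1)$, with integrable norms. The formula $u=\I^s\kappa$ then gives $u\in W^{1,1}_{\rm loc}(Q)$, so $\Hn(J_u)=0$.
\end{remark}

We end with the pieces of hypersurface used below.

\begin{define}
Let $\nu$ be oblique and $m_\nu:=\min_i|\nu_i|$. A compact set $\Sigma$ is a \emph{$\nu$-sheet} if $|(x-y)\cdot\nu|\le\frac12m_\nu|x-y|$ for all $x,y\in\Sigma$.
\end{define}

\begin{lemma}\label{lem:sheet}
There is $C=C(N,\nu)$ such that for every $\nu$-sheet $\Sigma$ and $h>0$ the following hold.
\begin{enumerate}[1.]
\item $\Hn(\Sigma\cap B_h(x))\le Ch^{N-1}$ for all $x$.
\item Let $L$ be a line with unit direction $\theta$, where $|\theta\cdot\nu|\ge m_\nu$ (for example $\theta=e_i$). Then $\Sigma\cap L_h$ and $L\cap\Sigma_h$ have diameter at most $Ch$.
\end{enumerate}
\end{lemma}

\begin{proof}
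The set $\Sigma$ lies in a $1$-Lipschitz graph over $\nu^\perp$, which gives Statement 1. If $x,y\in\Sigma\cap L_h$, then $x-y=t\theta+w$ with $|w|\le2h$. So $m_\nu|t|-2h\le\frac12m_\nu(|t|+2h)$, and $|t|\le Ch$. Statement 2 follows.
\end{proof}

\section{The orientation of edges}\label{sec:edges}

The main result of this section is the following.

\begin{theorem}[selection of edges]\label{thm:edges}
Let $r=s\in(0,1)$ and $\alpha>0$.
\begin{enumerate}[1.]
\item Let $1<p\le\infty$, let $f\in L^2(Q)$ be locally bounded in an open set $\Omega\subset Q$, and let $u=u_f$. Then
\[
\Hn\big(\{x\in J_u\cap\Omega:\ \nu_u(x)\text{ is mixed}\}\big)=0 .
\]
\item Let $1<p<\infty$ and $\nu$ be aligned, or let $p=1$ and $\nu$ be oblique. Then there is $f\in L^2(Q)$ such that $u_f$ is bounded, $J_{u_f}$ is an $(N-1)$-dimensional disc with normal $\nu$, and $f-u_f$ is continuous in a neighbourhood of the closed disc.
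\end{enumerate}
\end{theorem}

\subsection{Mixed edges are destroyed}

The operator $\nabla^s$ sees $u$ along whole lines, and $u$ need not be bounded. So we first control blow-ups on thin tubes. Let $\mathcal T$ be the set of points at distance less than $1$ from some coordinate axis, and let $W_\gamma(y):=(1+|y|)^{-1-\gamma}1_{\mathcal T}(y)$.

\begin{lemma}\label{lem:tails}
Let $u\in L^1(\R^N)$. For $\Hn$-a.e.\ $x\in J_u$ with oblique normal, there are $\rho_n\to0$ such that $u(x+\rho_n\,\cdot)$ converges in $L^1(W_s\,dy)$ to $u^-+(u^+-u^-)H(y\cdot\nu_u)$.
\end{lemma}

\begin{proof}
We first cover the jump set, as in \cite{DN}. Let $V(y)=a+bH(y\cdot\nu)$ with $b\ne0$ and $\nu$ oblique. Let $E$ be the closed set of $x$ such that $\fint_{B_t}|u(x+\cdot)-V|\le\delta$ for all $t\le t_0$. If $x,x'\in E$ and $t=|x-x'|\le t_0/2$, then
\[
c_N|b|\frac{|(x-x')\cdot\nu|}{t}\le\fint_{B_t(x)}|V(\cdot-x)-V(\cdot-x')|\le(1+2^N)\delta .
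\]
Take $\delta=c_N|b|m_\nu/(2+2^{N+1})$. Then $E$ meets every closed ball of radius $t_0/4$ in a $\nu$-sheet. Since $\delta$ is positive and continuous in $(a,b,\nu)$, countably many such sheets cover the jump points with oblique normal.

Fix one of them, $\Sigma$. For $t\le t_0/2$, the set $\Sigma_t$ is covered by $Ct^{1-N}$ balls of radius $2t$ centred on $\Sigma$, and the averages of $|u|$ on these balls are bounded. As $u\in L^1$, we obtain $\int_{\Sigma_t}|u|\le Ct$ for all $t>0$. By Lemma \ref{lem:sheet}, for each $y$ the set of $x\in\Sigma$ with $(y-x)/\rho\in\mathcal T$ has measure at most $C\rho^{N-1}$. Hence
\[
\int_\Sigma\norm{u(x+\rho\,\cdot)}_{L^1(W_{s/2})}d\Hn(x)
\le\frac C\rho\int\frac{|u(y)|\,dy}{(1+\dist(y,\Sigma)/\rho)^{1+s/2}}\le C\sum_{j\ge0}2^{-js/2}.
\]
By Fatou's lemma, for a.e.\ $x\in\Sigma$ the norms in $L^1(W_{s/2})$ are bounded along some sequence $\rho_n\to0$. At a jump point the blow-ups converge in $L^1_{\rm loc}$. Since $W_s=(1+|y|)^{-s/2}W_{s/2}$, they converge in $L^1(W_s)$.
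\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edges}, Statement 1]
Suppose that $x_0\in J_u\cap\Omega$ has a mixed normal $\nu$ and satisfies the conclusion of Lemma \ref{lem:tails}. Put $u_n=u(x_0+\rho_n\,\cdot)$ and $f_n=f(x_0+\rho_n\,\cdot)$. Then $u_n\to U=a+bH(y\cdot\nu)$, and we may take $b>0$.

Fix $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$ and $\eta=1$ on $B_{1/2}$. Every $\varphi\in C_c^\infty(B_1)$ satisfies
\[
\int_0^\infty|\varphi(y+te_i)-\varphi(y)|\,t^{-1-s}dt\le C_\varphi W_s(y).
\]
Consequently $\nabla^su_n\to\nabla^sU$ in $\mathcal D'(B_1)$, and $\norm{\Cm[\eta]v}_{L^1(\R^N)}\le C\norm v_{L^1(W_s)}$ for all $v$.

For $h\in(0,\frac14)$ let $U_h=U(\cdot-h\nu)$ and $V=\frac12(U+U_h)$. We use \eqref{eq:opt} with the competitor whose rescaling is $u_n+\eta(V-u_n)$. The fractional gradient of this function is $(1-\eta)\nabla^su_n+\eta\nabla^sV+\Cm[\eta](V-u_n)$. Therefore
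\[
\int\eta\,d|\nabla^su_n|_p\le\int\eta|\nabla^sV|_p+C\norm{V-u_n}_{L^1(W_s)}+\frac{\rho_n^s}\alpha\int\eta\,(f_n-u_n)(u_n-V).
\]
The last integrand is at most $\frac14\eta(f_n-V)^2$, which is uniformly bounded. Also $\norm{V-U}_{L^1(W_s)}\le Ch$. Letting $n\to\infty$ gives
\begin{equation}\label{eq:limit}
\int\eta|\nabla^sU|_p\le\int\eta|\nabla^sV|_p+Ch .
\end{equation}

The function $G_h=\frac12|\nabla^sU|_p+\frac12|\nabla^sU_h|_p-|\nabla^sV|_p$ is nonnegative. By \eqref{eq:step}, on the slab $0<y\cdot\nu<h$ the vectors $\nabla^sU$ and $\nabla^sU_h$ are positive multiples of $A$ and $-B$. These are nonzero and have disjoint supports, so for $p>1$ the triangle inequality is strict. By homogeneity, $G_h\ge ch^{-s}$ on the middle third of the slab. Moreover $\int\eta|\nabla^sU_h|_p=\int\eta(\cdot+h\nu)|\nabla^sU|_p$. Hence
\[
\int\eta|\nabla^sV|_p\le\int\eta|\nabla^sU|_p+Ch-ch^{1-s}.
\]
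For small $h$ this contradicts \eqref{eq:limit}.
\end{proof}

\begin{remark}\label{rem:sym}
The proof applies to any sum of copies of $TV^s_{\ell^p}$, $p>1$, in which each partial derivative is either left- or right-sided. Indeed, $W_s$ is invariant under coordinate reflections, and each summand has its own $G_h\ge0$. So adding the right-sided semi-norm to the left-sided one does not restore the mixed edges, and summing over all $2^N$ choices of sides destroys all oblique edges.
\end{remark}

\subsection{The remaining orientations occur}

We construct minimizers by calibration.

\begin{lemma}\label{lem:calib}
Let $u\in L^2(Q)$ with $\nabla^su\in L^1(Q)$. Let $z:\R^N\to\R^N$ vanish outside $Q$ and satisfy $|z|_{p'}\le1$ and $z\cdot\nabla^su=|\nabla^su|_p$ a.e.\ in $Q$. Assume that $\partial_iz_i\in L^m(\R^N)$ for each $i$, where $\max\{1,2s\}<m\le2$. Then $q:=\sum_i\partial^s_{i,R}z_i$ belongs to $L^2$, and $u=u_f$ for $f=u+\alpha q$.
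\end{lemma}

\begin{proof}
We have $\norm{z_i-z_i(\cdot+te_i)}_{L^2(\R^N)}\le C\min\{1,t^{m/2}\}$, so the integral \eqref{eq:marchaud} for $\partial^s_{i,R}z_i$ converges in $L^2(\R^N)$. Shrink $z$ slightly towards the centre of $Q$ and mollify. This gives fields $\varphi_n$ admissible in \eqref{eq:dual}, with $\varphi_n\to z$ a.e.\ and $\sum_i\partial^s_{i,R}\varphi_{n,i}\to q$ in $L^2$. Hence $\langle q,v\rangle\le TV^s(v)$ for all $v\in L^2(Q)$, with equality for $v=u$. This implies \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edges}, Statement 2]
Let $x_0$ be the centre of $Q$, $d=(x-x_0)\cdot\nu$ and $Q'=(0.3,0.7)^N$. We construct $u$ and $z$ as in Lemma \ref{lem:calib}, with $q$ continuous in $Q'$.

\emph{Step 1: the edge.} Take $0\le\chi\in C_c^\infty((0.4,0.6)^N)$ such that $\{\chi>0\}$ is a ball centred at $x_0$, and an integer $n>2N/(1-s)$. Let $v=\chi^nH(d)$. By Lemma \ref{lem:formulas},
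\begin{equation}\label{eq:v}
\nabla^sv=\chi^n\nabla^sH(d)+E,\qquad E:=\Cm[\chi^n]H(d)\in L^\infty .
\end{equation}
Since $\nu_i\ne0$, integrating $v$ in $x_i$ against a smooth kernel gives a smooth function: it is the integral of a smooth function over a half-line whose endpoint is affine in $x'$. In particular $\nabla^sv$ is smooth outside $\supp\chi$.

We now remove the tails of $\nabla^sv$. Let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,0.7]$ and $\zeta=1$ on $[0.8,\infty)$. For $g$ vanishing on $\{x_i>0.6\}$ put $L_ig=-\I_i^s(\zeta(x_i)\partial_i^sg)$. This is an integral operator in $x_i$ with a smooth kernel, and $\partial_i^s(1+L_i)g=(1-\zeta(x_i))\partial_i^sg$. The $L_i$ commute. Let $\bar v=\prod_i(1+L_i)v$. Then $\bar v-v$ is smooth on $\overline Q$, and vanishes on $[0,0.7]^N$ and on $\{\min_jx_j\le0.4\}$. In $Q$, the function $\partial_i^s\bar v$ vanishes outside
\[
P_i:=\{x_i\le0.8,\ \min_jx_j\ge0.4\}.
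\]
By \eqref{eq:step} and \eqref{eq:v}, $\sgn(\nu_i)\,\partial_i^s\bar v\ge-C$. We shall take
\[
u=Ku_0+\bar v,\qquad u_0(x)=\prod_ig_i(x_i),
\]
with $g_i\in C[0,1]$ and $K$ large. Then $u$ is bounded and $J_u=\{d=0,\ \chi>0\}$.

\emph{Step 2: the case $p=1$.} Take nonzero functions $0\le\gamma'\in C_c^\infty(0.1,0.2)$ and $0\le\gamma''\in C_c^\infty(0.3,0.9)$, with $\gamma''=1$ on $[0.4,0.8]$. Let $g_i=\I^s(K_0\gamma'+\sgn(\nu_i)\gamma'')$, with $K_0$ so large that $g_i\ge0$ on $[0,1]$ and $g_i\ge1$ on $[0.3,1]$. In $Q$ let $z_i=z_i(x_i)$, where $z_i\in C_c^\infty(0,1)$, $|z_i|\le1$, $z_i=1$ on $[0.1,0.2]$ and $z_i=\sgn\nu_i$ on $[0.3,0.9]$. For large $K$ we have $z_i\partial_i^su=|\partial_i^su|$. Lemma \ref{lem:calib} applies, and $q$ is smooth in $Q$.

\emph{Step 3: the field for $1<p<\infty$.} We may assume that all $\nu_i>0$. Fix an integer $J\ge1/(p-1)$. Let $\kappa_i$ be smooth on $(0.1,1]$ and positive on $(0.1,1)$, with
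\[
\kappa_i(t)=\Gamma(1+s)(t-0.1)^{-s}\ \text{ on }(0.1,0.2],\qquad \kappa_i=\nu_i^s\ \text{ on }[0.3,0.8],\qquad \kappa_i(t)=(1-t)^J\ \text{ on }[0.9,1].
\]
Let $g^0(t)=(t-0.1)_+^s$ and $g_i=g^0+y_i$, where $y_i$ vanishes for $t\le0.2$ and solves
\[
y_i=\I^s\big(\kappa_iy_i+(\kappa_ig^0-\Gamma(1+s))1_{\{t>0.2\}}\big).
\]
The source term is smooth, and the Neumann series of this Volterra equation converges in every $C^l$. So $g_i$ is smooth on $(0.1,1]$ and $g_i=\I^s(\kappa_ig_i)$. The last identity excludes a first zero, so $g_i>0$ there.

In $Q$, the gradient $\nabla^su$ vanishes outside $Q_0:=(0.1,1)^N$. In $Q_0$ it equals $Ku_0Z$, where
\[
Z_i=\kappa_i(x_i)\,b_i,\qquad b_i=1+\frac{\partial_i^s\bar v}{K\kappa_iu_0}.
\]
As $\kappa_iu_0\ge c$ on $P_i$, we have $b_i\ge\frac12$ for large $K$. Outside $Q'$, both $b_i$ and $\nabla b_i$ are bounded. Define $z_i=(Z_i/|Z|_p)^{p-1}$ in $Q_0$. Along lines parallel to $e_i$, it tends to $1$ as $x_i\downarrow0.1$ and to $0$ as $x_i\uparrow1$. On these lines, continue $z_i$ to $0\le x_i\le0.1$ as $10x_i$. Put $z_i=0$ elsewhere. Outside $Q_0$ at most one component of $z$ is nonzero. Thus $|z|_{p'}\le1$ and $z\cdot\nabla^su=|\nabla^su|_p$.

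\emph{Step 4: regularity of $z$ in $Q_0\setminus Q'$.} Fix $m\in(\max\{1,2s\},2)$ with $m(1-s)<1$. We have
\[
\partial_iz_i=(p-1)z_i\sum_{j\ne i}\frac{Z_j^p}{|Z|_p^p}\,\partial_i\log\frac{Z_i}{Z_j}.
\]
Hence $|\partial_iz_i|\le C+C|\partial_iz_i^0|$ outside $Q'$, where $z_i^0=(1+S\kappa_i^{-p})^{-1/p'}$ and $S=\sum_{j\ne i}\kappa_j^p$. For $0.2\le x_i\le0.9$ this is bounded. On the two remaining intervals, $z_i^0$ equals $F_0((x_i-0.1)/l_0)$ and $F_1((1-x_i)/l_1)$ respectively, where
\[
F_0(t)=(1+t^{sp})^{-1/p'},\quad F_1(t)=(1+t^{-Jp})^{-1/p'},\quad l_0=cS^{-1/(sp)},\quad l_1=S^{1/(Jp)}.
\]
Both $F_0'$ and $F_1'$ lie in $L^m(0,\infty)$. If $\delta(x')$ is the distance from $x'$ to the boundary of $(0.1,1)^{N-1}$, then $l_0,l_1\ge c\,\delta(x')$. So $\int|\partial_iz_i^0|^mdx_i\le C\delta(x')^{1-m}$, which is integrable in $x'$.

\emph{Step 5: regularity of $z$ in $Q'$.} Here $\nabla^su$ is a positive multiple of $A+Y$, where
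\[
Y=0\ \text{ for }d<0,\qquad Y=\frac{d^sE}{G}\ \text{ for }d>0,\qquad G:=Ku_0d^s+\frac{\chi^n}{\Gamma(1-s)}.
\]
Since $|Y|\le C/K$, the field $z$ is a smooth function of $Y$. For $d>0$, a change of variables gives $E=d^{1-s}\tilde E$, with
\[
\tilde E_i(x)=c_s\nu_i^{s-1}\int_0^1\!\!\int_0^1t^{-s}\,(\partial_i\chi^n)\big(x-tt'd\,e_i/\nu_i\big)\,dt'\,dt .
\]
We have $\chi+d\le CG^{1/n}$. Therefore $|\tilde E|+|\nabla\tilde E|\le C(\chi+d)^{n-2}\le CG^{1-2/n}$ and $d\,|\nabla G|\le CG$. It follows that
\[
|Y|/d+|\nabla Y|\le CG^{-2/n}\le Cd^{-2/n}.
\]
By the choice of $n$, we get $z\in W^{1,\bar m}(Q')$ for some $\bar m>N/(1-s)$. Together with Step 4, this gives $\partial_iz_i\in L^m(\R^N)$, so Lemma \ref{lem:calib} applies. By Morrey's inequality, $z$ is H\"older continuous in $Q'$ with an exponent larger than $s$. It is also bounded and continuous in $Q_0$. So $q$ is continuous in $Q'$, by \eqref{eq:marchaud} and dominated convergence.
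\end{proof}

\section{Regularity across mixed hypersurfaces}\label{sec:holder}

Throughout this section $r=s\in(0,1)$ and $1<p<\infty$. Since $BV(Q)\cap L^\infty(Q)\subset H^\sigma(Q)$ for all $\sigma<\frac12$, the next result contains Theorem \ref{thm:B}.

\begin{theorem}[H\"older continuity in the mean]\label{thm:holder}
Let $\frac{1-s}2<\sigma<\frac12$ and $\beta:=2\sigma+s-1$. Let $\Sigma\subset Q$ be a compact subset of a $C^1$ hypersurface whose normal is mixed at each point of $\Sigma$. There are $C,h_0>0$, depending only on $N,s,p,\sigma,\Sigma$, with the following property. Let $f\in H^\sigma(Q)$, $\alpha>0$, $u=u_f$ and
\[
\Lambda:=\alpha^{-1}\norm f_{H^\sigma(Q)}^2+\norm f_{L^2(Q)}.
\]
Then, for $0<h<h_0$ and $|y|<h_0$:
\begin{enumerate}[1.]
\item $|\nabla^su|_p(\Sigma_h)\le C\Lambda h^{2\sigma}$;
\item $S_u\cap(\Sigma+y)$ has Hausdorff dimension at most $N-1-\beta$;
\item $\int_\Sigma|\tilde u(x+y)-\tilde u(x)|\,d\Hn(x)\le C\Lambda|y|^\beta$.
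\end{enumerate}
\end{theorem}

By \eqref{eq:step}, an edge along $\Sigma$ would give the larger quantity $h^{1-s}$ in Statement 1. The proof combines two independent estimates, Propositions \ref{prop:defect} and \ref{prop:decay}.

\subsection{The direction of the fractional gradient of a minimizer}

For a finite $\R^N$-valued measure $\mu$ and a bounded Borel function $\omega\ge0$, define the \emph{defect}
\[
D(\mu;\omega):=\int\omega\,d|\mu|_p-\Big|\int\omega\,d\mu\Big|_p\ \ge0,
\]
and write $D(\mu;B):=D(\mu;1_B)$. It measures how far $\mu$ is from having constant direction.

\begin{lemma}\label{lem:D}
\begin{enumerate}[1.]
\item $D(\mu;\omega)$ is nondecreasing in $\omega$, and $D(\mu+\mu';\omega)\le D(\mu;\omega)+2\int\omega\,d|\mu'|_p$.
\item For each $\e>0$ there is $C_\e$ such that, whenever $\mu(B)=|\mu(B)|_p\,a$ with $|a|_p=1$,
\[
\int_B\Big|\frac{d\mu}{d|\mu|_p}-a\Big|_pd|\mu|_p\le\e|\mu|_p(B)+C_\e D(\mu;B).
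\]
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1 follows from the triangle inequality, which makes $D$ superadditive in $\omega$. For Statement 2, let $a^*$ be the gradient of $|\cdot|_p$ at $a$. Then $D(\mu;B)=\int_B(1-a^*\cdot\frac{d\mu}{d|\mu|_p})\,d|\mu|_p$. By strict convexity and compactness, $1-a^*\cdot b\ge c_\e>0$ whenever $|a|_p=|b|_p=1$ and $|a-b|_p\ge\e$.
\end{proof}

\begin{proposition}\label{prop:defect}
Let $f\in H^\sigma(Q)$ with $0<\sigma<\frac12$, and let $\mu=\nabla^su_f$ on $Q$. For each compact $K\subset Q$ there are $C,h_1>0$, independent of $f$ and $\alpha$, such that
\[
h^{-N}\int_KD(\mu;B_h(x))\,dx\le C\alpha^{-1}\norm f^2_{H^\sigma}\,h^{2\sigma}\qquad\text{for }h<h_1 .
\]
\end{proposition}

On $\R^N$ one would compare $u_f$ with an average of its translates. On $Q$, cutting off the translates leaves a commutator for which we only have the bound $Ch^s$, and this is too large. We use instead the covariance of Riemann--Liouville operators under linear fractional maps, which is familiar from the symmetry analysis of fractional equations (see e.g.\ \cite{GKL}).

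\begin{proof}
The maps $\phi_t(x)=e^tx/(1+(e^t-1)x)$, $t\in\R$, form a group of diffeomorphisms of $[0,1]$. They satisfy $e^{-|t|}\le\phi_t'\le e^{|t|}$ and
\[
\phi_t(x)-\phi_t(y)=(x-y)\sqrt{\phi_t'(x)\phi_t'(y)}.
\]
A change of variables gives $\I_R^s[(\phi_t')^{\frac{1+s}2}g\circ\phi_t]=(\phi_t')^{\frac{1-s}2}(\I_R^sg)\circ\phi_t$ on $(0,1)$. Taking $g=d_R^s\psi$ with $\psi\in C_c^\infty(0,1)$, we obtain
\begin{equation}\label{eq:cov}
d_R^s\big[(\phi_t')^{\frac{1-s}2}\psi\circ\phi_t\big]=(\phi_t')^{\frac{1+s}2}(d_R^s\psi)\circ\phi_t .
\end{equation}

For $t\in[-1,1]^N$ let $\Phi_t(x)=(\phi_{t_i}(x_i))_i$, with Jacobian $J_t$, and put
\[
S_tg=J_t^{\frac{1-s}2}\,g\circ\Phi_t,\qquad R_tg=J_t^{\frac12}\,g\circ\Phi_t,\qquad a_{t,i}=J_t^{\frac{1-s}2}\prod_{j\ne i}\phi_{t_j}'(x_j)^s .
\]
The operator $R_t$ is unitary on $L^2(Q)$ with inverse $R_{-t}$, and $\norm{S_tg-R_tg}\le C|t|\norm g$. Interpolation between $L^2$ and $H^1$ gives $\norm{f-R_tf}\le C|t|^\sigma\norm f_{H^\sigma}$.

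Let $u=u_f$. By \eqref{eq:cov}, for $\psi\in C_c^\infty(Q)$,
\[
\partial^s_{i,R}(a_{t,i}\,\psi\circ\Phi_t)=J_t^{\frac{1+s}2}(\partial^s_{i,R}\psi)\circ\Phi_t\quad\text{in }Q.
\]
Multiplying by $S_tu$ and integrating shows that $a_{t,i}\,\partial_i^sS_tu=(\Phi_{-t})_\#\mu_i$ in $Q$. Set
\[
v=\fint_{[-h,h]^N}S_tu\,dt,\qquad\bar\mu=\fint_{[-h,h]^N}(\Phi_{-t})_\#\mu\,dt .
\]
Since $a_{t,i}=1+O(|t|)$ uniformly, $TV^s(v)\le|\bar\mu|_p(Q)+Ch\,TV^s(u)$. We now use \eqref{eq:opt}, \eqref{eq:apriori} and the identity $2-R_t-R_{-t}=(1-R_t)^*(1-R_t)$:
\begin{align}
\alpha\big(|\mu|_p(Q)-|\bar\mu|_p(Q)\big)
&\le\frac12\fint\big\langle(1-R_t)(f-u),(1-R_t)u\big\rangle\,dt+Ch\norm f^2\notag\\
&\le\frac18\fint\norm{(1-R_t)f}^2dt+Ch\norm f^2\le Ch^{2\sigma}\norm f_{H^\sigma}^2 .\label{eq:gap}
\end{align}

In the coordinates $\mathcal L(x)=(\log\frac{x_i}{1-x_i})_i$, the map $\Phi_t$ is translation by $t$. So $\mathcal L_\#\bar\mu$ has density $(2h)^{-N}\mu(\Pi_h(y))$, where $\Pi_h(y)=\mathcal L^{-1}(y+[-h,h]^N)$. Thus
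\[
|\mu|_p(Q)-|\bar\mu|_p(Q)=(2h)^{-N}\int_{\R^N}D(\mu;\Pi_h(y))\,dy .
\]
For $x\in K$ we have $B_{ch}(x)\subset\Pi_h(\mathcal L(x))$ with $c=c(K)>0$, and the Jacobian of $\mathcal L$ is at least $1$. The claim follows from \eqref{eq:gap} and the monotonicity of $D$.
\end{proof}

\subsection{Decay of fractional gradients near a sheet}

Minimality plays no role in this subsection. Given a finite measure $\lambda$ on $\R^N$ and a sheet $\Sigma$, put
\[
M(h):=\sup_{y\in\R^N}|\lambda|_p(\Sigma_h+y),\qquad
\Delta(h):=\sup_{y\in\R^N}h^{-N}\int_{\Sigma_h+y}D(\lambda;B_h(x))\,dx .
\]

\begin{proposition}\label{prop:decay}
Let $\nu$ be mixed. There is $C_0=C_0(N,s,p,\nu)$ such that for each $\delta\in(0,1)$ there are $R,C_1>0$ with the following property. If $\Sigma$ is a $\nu$-sheet, $v\in L^1(\R^N)$, and $\lambda=\nabla^sv$ is a finite measure, then
\[
M(\delta h)\le C_0\,\delta\,M(h)+C_1\Delta(Rh)\qquad\text{for all }h>0 .
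\]
\end{proposition}

The proof rests on the fact that, for $s<1$, both $\partial_1^s-\partial_2^s$ and $\partial_1^s+\partial_2^s$ divide the same derivative $\partial_1-\partial_2$. Let $\gamma:=\min\{s,(1-s)/4\}$ and $w(t):=(1+|t|)^{-1-\gamma}$.

\begin{lemma}\label{lem:kernel}
For $\varphi\in C_c^\infty(\R^2)$ there are functions $k_\pm$ with $|k_\pm(y)|\le C_\varphi w(y_1)w(y_2)$ and
\[
(\ii\zeta_1-\ii\zeta_2)\,\hat\varphi(\zeta)=\big((\ii\zeta_1)^s\pm(\ii\zeta_2)^s\big)\,\hat k_\pm(\zeta)\qquad\text{for all }\zeta\in\R^2 .
\]
\end{lemma}

\begin{proof}
Let $m_\pm=(\ii\zeta_1-\ii\zeta_2)/((\ii\zeta_1)^s\pm(\ii\zeta_2)^s)$ on $\R^2\setminus\{0\}$. The denominator of $m_+$ has positive real part, because $s<1$. That of $m_-$ vanishes only on $\zeta_1=\zeta_2$, to first order, so $m_-$ extends smoothly across this line. Thus $m_\pm$ is homogeneous of degree $1-s$ and smooth off the axes. Near the axis $\zeta_2=0$ it is a smooth function of $\zeta$ and $(\ii\zeta_2)^s$, and similarly near the other axis.

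Take $\psi\in C_c^\infty(\R^2\setminus\{0\})$ with $\sum_{j\in\mathbb Z}\psi(2^{-j}\cdot)=1$ off the origin. Put $F_j=m_\pm\,\psi\,\hat\varphi(2^j\cdot)$ and $\e_j=\min\{1,2^{-4j}\}$. By a fixed partition of unity, $F_j$ is the sum of a piece supported in $\{|\zeta_1|\ge c\}$ and a piece supported in $\{|\zeta_2|\ge c\}$. The first piece $F$ is continuous and satisfies
\[
|\partial_1^a\partial_2^bF|\le C\e_j\max\{1,|\zeta_2|^{s-b}\},\qquad a,b\le2 .
\]
To bound $\check F(y)$, integrate by parts twice in $\zeta_1$ if $|y_1|>1$. If $|y_2|>1$, integrate by parts once in $\zeta_2$, and once more on the region $|\zeta_2|>1/|y_2|$. The second piece is symmetric. We get
\[
|\check F_j(y)|\le C\e_j(1+|y_1|)^{-1-s}(1+|y_2|)^{-1-s}\le C\e_j\,w(y_1)w(y_2).
\]
Let $k_\pm=\sum_j2^{j(3-s)}\check F_j(2^j\cdot)$. For $j>0$ we use $w(2^jt)\le w(t)$, and for $j\le0$ we use $w(2^jt)\le2^{-j(1+\gamma)}w(t)$. As $1-s-2\gamma>0$, the series converges and has the stated bound. Its Fourier transform is $m_\pm\hat\varphi$.
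\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decay}]
Dilates and translates of $\nu$-sheets are $\nu$-sheets. So we may take $h=1$, and it suffices to estimate $|\lambda|_p(\Sigma_\delta)$. We may also assume $\nu_1>0>\nu_2$. Fix smooth probability densities $\rho$ on $\R^N$ and $\varphi$ on $\R^2$, supported in the balls of radius $\delta$ about the origin. Let $W(y)=\prod_{i=1}^Nw(y_i)$. The numbers $R\ge6$ and $\e>0$ will be chosen at the end. Constants $C$ do not depend on $\delta,R,\e$, and constants $C_\delta$ do not depend on $R,\e$.

\emph{Step 1: an almost invariant direction.} Fix $x\in\R^N$ and write $\lambda(B_R(x))=|\lambda(B_R(x))|_p\,a$ with $|a|_p=1$. There are a unit vector $\tau\in[0,1]^2$ and a sign such that the linear form
\[
\ell(b):=\tau_1^sb_1\pm\tau_2^sb_2
\]
vanishes at $a$. Indeed, take $\tau$ parallel to $(|a_2|^{1/s},|a_1|^{1/s})$, or arbitrary if this vector is zero. Let $\theta=\tau_1e_1-\tau_2e_2$. Whatever $a$ is,
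\begin{equation}\label{eq:transv}
\theta\cdot\nu=\tau_1\nu_1+\tau_2|\nu_2|\ge m_\nu .
\end{equation}
This is the only place where we use that $\nu$ is mixed.

Let $P(y_1,y_2)=\tau_1y_1e_1+\tau_2y_2e_2$, $\omega=\rho*P_\#\varphi$ and $g=\omega*\lambda$. We have $\hat\lambda_j=(\ii\xi_j)^s\hat v$. So Lemma \ref{lem:kernel}, at $\zeta=(\tau_1\xi_1,\tau_2\xi_2)$, gives
\[
\partial_\theta g=(P_\#k_\pm*\nabla^s\rho)*\ell(\lambda).
\]
Next, $|\nabla^s\rho|_p\le C_\delta W$, and
\[
\int_\R w(y-\tau_it)\,w(t)\,dt\le Cw(y)\qquad\text{uniformly in }\tau_i\in[0,1].
\]
The latter is clear for $|y|\le1$ and on the range $|\tau_it|\le|y|/2$. On the remaining range $w(t)\le C(\tau_i/|y|)^{1+\gamma}$, while $\int w(y-\tau_it)\,dt=C/\tau_i$. Hence $|\partial_\theta g|_p\le C_\delta\,W*|\ell(\lambda)|$, with $C_\delta$ independent of $\tau$. We apply Lemma \ref{lem:D} on $B_R(x)$, using $\ell(a)=0$, and the bound $|\ell(\lambda)|\le2|\lambda|_p$ outside this ball. The result is
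\begin{equation}\label{eq:dtheta}
\int_{B_4(x)}|\partial_\theta g|_p\le C_\delta\,(\Psi*|\lambda|_p)(x)+C_{\delta,\e}D(\lambda;B_R(x)),\qquad \Psi:=\e1_{B_R}+W1_{\R^N\setminus B_R}.
\end{equation}

\emph{Step 2: a local estimate.} The probability density $\omega$ is supported in $B_{2\delta}$ and bounded by $\sup\rho$. For $y\in B_3(x)$, the monotonicity of $D$ gives
\[
(\omega*|\lambda|_p)(y)-|g(y)|_p=D(\lambda;\omega(y-\cdot))\le C_\delta D(\lambda;B_R(x)).
\]
Therefore
\[
|\lambda|_p(\Sigma_\delta\cap B_1(x))\le\int_{\Sigma_{3\delta}\cap B_3(x)}|g|_p+C_\delta D(\lambda;B_R(x)).
\]
By \eqref{eq:transv} and Lemma \ref{lem:sheet}, a line parallel to $\theta$ meets $\Sigma_{3\delta}$ in a set of length at most $C\delta$. If the line meets $B_3(x)$, its chord in $B_4(x)$ has length at least $1$. On this chord, $|g|_p$ is bounded by the integral of $|g|_p+|\partial_\theta g|_p$ over the chord. Integrating over all such lines and using \eqref{eq:dtheta}, we obtain
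\begin{equation}\label{eq:local}
|\lambda|_p(\Sigma_\delta\cap B_1(x))\le\big((C\delta1_{B_6}+C_\delta\Psi)*|\lambda|_p\big)(x)+C_{\delta,\e}D(\lambda;B_R(x)).
\end{equation}

\emph{Step 3: summation.} The inequality \eqref{eq:local} holds for every $x$ and no longer involves $\tau$. Integrate it over $x\in\Sigma_2$. The left side becomes $|B_1|\,|\lambda|_p(\Sigma_\delta)$. The set $\Sigma_2$ is covered by a bounded number of translates of $\Sigma_1$. So, for every $F\ge0$,
\[
\int_{\Sigma_2}F*|\lambda|_p\,dx\le\norm F_{L^1}M(2)\le C\norm F_{L^1}M(1).
\]
Choose first $R$ and then $\e$ so that $C_\delta\norm\Psi_{L^1}\le\delta$. The last term of \eqref{eq:local} contributes at most $C_{\delta,\e}R^N\Delta(R)$, and the claim follows.
\end{proof}

\subsection{Conclusion of the argument}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
The set $\Sigma$ is a finite union of $\nu$-sheets with mixed $\nu$, so we may assume that it is one. Take $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ on $\Sigma_{2h_0}$. Let $v=\chi u$ and
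\[
\lambda=\nabla^sv=\chi\nabla^su+\Cm[\chi]u .
\]
By \eqref{eq:apriori}, $|\lambda|_p(\R^N)\le C\Lambda$.

Let $K\subset Q$ be a compact neighbourhood of $\supp\chi$. For small $h$, Lemma \ref{lem:D} gives
\[
\Delta(h)\le h^{-N}\int_KD(\nabla^su;B_h(x))\,dx+C\sup_y\int_{\Sigma_{2h}+y}|\Cm[\chi]u|_p\,dx .
\]
The first term is at most $C\Lambda h^{2\sigma}$ by Proposition \ref{prop:defect}. The second is at most $C\Lambda h$, by Lemma \ref{lem:comm} and by Lemma \ref{lem:sheet} with $\theta=e_i$. Since $\Delta\le C\Lambda$ in any case, $\Delta(h)\le C\Lambda h^{2\sigma}$ for all $h>0$.

As $2\sigma<1$, we can fix $\delta$ with $C_0\delta\le\frac12\delta^{2\sigma}$. Proposition \ref{prop:decay} becomes
\[
M(\delta h)\le\tfrac12\delta^{2\sigma}M(h)+C\Lambda h^{2\sigma}.
\]
The function $M$ is nondecreasing and bounded by $C\Lambda$. Iterating, we find
\begin{equation}\label{eq:M}
M(h)\le C\Lambda h^{2\sigma}\qquad\text{for all }h>0,
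\end{equation}
which proves Statement 1.

Let $b_t(z)=(z_+^{s-1}-(z-t)_+^{s-1})/\Gamma(s)$, so that $\norm{b_t}_{L^1(\R)}=C|t|^s$. Comparing Fourier transforms, $v-v(\cdot-te_i)$ is the convolution of $\lambda_i$ with $b_t$ in the $i$-th variable. Moving along one axis at a time, we get
\begin{equation}\label{eq:diff}
\int_{\Sigma_h+y}|v(x+z)-v(x)|\,dx\le C|z|^sM(h)\qquad\text{for all }y,z\in\R^N .
\end{equation}
Put $o_h(x)=\fint_{B_h(x)}\fint_{B_h(x)}|v(a)-v(b)|\,da\,db$. Let $\mathfrak m$ be a measure on $\Sigma+y$ which gives mass at most $Ch^{N-1}$ to every ball of radius $h$. By Fubini's theorem, \eqref{eq:M} and \eqref{eq:diff},
\begin{equation}\label{eq:osc}
\int o_h\,d\mathfrak m\le Ch^{s-1}M(h)\le C\Lambda h^\beta .
\end{equation}
Telescoping the averages shows that, if the series below converges, then $x\notin S_v$ and
\begin{equation}\label{eq:tele}
\Big|\tilde v(x)-\fint_{B_h(x)}v\Big|\le C\sum_{j\ge0}o_{2^{-j}h}(x).
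\end{equation}

For Statement 2, fix $\e\in(0,\beta)$. For each $h=2^{-j}$, choose a maximal $h/2$-separated set $\{x_l\}\subset\Sigma+y$ and apply \eqref{eq:osc} to $\mathfrak m=h^{N-1}\sum_l\delta_{x_l}$. At most $C\Lambda h^{-(N-1-\beta+\e)}$ of the points satisfy $o_h(x_l)>h^\e$. Let $E_j$ be the union of the corresponding balls $B_{h/2}(x_l)$. Then $\limsup_jE_j$ has dimension at most $N-1-\beta+\e$. If $x\in(\Sigma+y)\setminus E_j$, then $o_{h/2}(x)\le4^Nh^\e$. So by \eqref{eq:tele}, $S_u\cap(\Sigma+y)\subset\limsup_jE_j$. Letting $\e\to0$ proves Statement 2.

For Statement 3, take $h=|y|$. The averages of $v$ over $B_h(x+y)$ and $B_{2h}(x)$ differ by at most $Co_{2h}(x)$. Hence, by \eqref{eq:tele},
\[
|\tilde u(x+y)-\tilde u(x)|\le C\sum_{j\ge0}\big(o_{2^{-j}h}(x+y)+o_{2^{1-j}h}(x)\big)
\]
for a.e.\ $x\in\Sigma$. We integrate over $\Sigma$ and use \eqref{eq:osc}, with $\mathfrak m$ the restriction of $\Hn$ to $\Sigma+y$ or to $\Sigma$.
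\end{proof}

\section{Absence of staircasing}\label{sec:stair}

We return to a general non-integer order $r=k+s$. Write $\nabla^r=\nabla^k\nabla^s$ and $\partial_i^r=\partial_i^k\partial_i^s$.

\begin{theorem}\label{thm:stair}
Let $1<p<\infty$, or let $p=1$ and $k=0$. Let $\alpha>0$ and $u_c\in L^2(Q)$. Let $\xi$ be a centred Gaussian random element of $L^2(Q)$ whose Cameron--Martin space $\mathcal K$ contains $C_c^\infty(Q)$. Then, almost surely, $u_{u_c+\xi}$ does not coincide a.e.\ with a nonzero polynomial on any nonempty open subset of $Q$.
\end{theorem}

The hypothesis holds, for instance, for Mat\'ern fields of any smoothness and any positive variance. The reason for the theorem is that a flat region is not a place where $\nabla^ru$ vanishes.

\begin{lemma}\label{lem:poly}
Let $u\in L^1(Q)$ coincide with a nonzero polynomial $P$ on an open axis-parallel cube $U\subset Q$. Then in $U$ each $\partial_i^ru$ is a locally integrable function which is nonzero almost everywhere.
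\end{lemma}

\begin{proof}
Write $U=(a,b)\times U'$ in the variables $(x_i,x')$. In $U$,
\[
\partial_i^ru(x)=\frac1{\Gamma(-r)}\int_0^a\frac{u(t,x')\,dt}{(x_i-t)^{1+r}}+\sum_{j\ge0}\frac{\partial_i^jP(a,x')}{\Gamma(j+1-r)}(x_i-a)^{j-r}.
\]
For a.e.\ $x'$, the right side is real analytic in $x_i\in(a,\infty)$ and $P(\cdot,x')\not\equiv0$. Since $r\notin\N$, no factor $1/\Gamma(j+1-r)$ vanishes. The highest nonzero term of the sum therefore dominates as $x_i\to\infty$. So this analytic function is not identically zero, and its zeros are isolated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stair}]
Fix an axis-parallel cube $U\Subset Q$ with rational vertices, and $m\in\N$. Let $\mathcal E$ be the set of $f\in L^2(Q)$ such that $u_f$ coincides on $U$ with a nonzero polynomial of degree at most $m$. It is a Borel set, since $f\mapsto u_f$ is continuous by \eqref{eq:apriori}. It suffices to show that $\mathbb P(u_c+\xi\in\mathcal E)=0$.

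Let $\varphi\in C_c^\infty(U)$ be orthogonal to all polynomials of degree at most $m$. Suppose that $f$ and $f+t\varphi$ both lie in $\mathcal E$, with $t>0$. By the last inequality in \eqref{eq:apriori}, they have the same denoised image $u$. Apply \eqref{eq:opt} to $f+t\varphi$ with $v=u+\tau\varphi$, and to $f$ with $v=u-\tau\varphi$. Adding the two inequalities gives, for $\tau>0$,
\[
t\norm\varphi^2\le\frac\alpha\tau\big(TV^r(u+\tau\varphi)+TV^r(u-\tau\varphi)-2TV^r(u)\big).
\]
Since $\nabla^r\varphi$ is a bounded function, the singular part of $\nabla^ru$ cancels on the right. By Lemma \ref{lem:poly}, at almost every point of $U$ the norm $|\cdot|_p$ is differentiable at the density of $\nabla^ru$. Letting $\tau\to0$, dominated convergence yields
\begin{equation}\label{eq:thin}
t\le T(\varphi):=\frac{2\alpha}{\norm\varphi^2}\int_{Q\setminus U}|\nabla^r\varphi|_p\,dx .
\end{equation}
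So $\mathcal E$ meets each line parallel to $\varphi$ in a set of parameters of diameter at most $T(\varphi)$. We can write $\xi=\xi'+G\varphi/\norm\varphi_{\mathcal K}$, with $G$ standard normal and independent of $\xi'$ \cite[Chapter 3]{Bog}. Conditioning on $\xi'$ gives
\begin{equation}\label{eq:prob}
\mathbb P(u_c+\xi\in\mathcal E)\le\norm\varphi_{\mathcal K}\,T(\varphi).
\end{equation}

By the closed graph theorem there is $l\in\N$ such that $\norm\varphi_{\mathcal K}\le C\norm\varphi_{C^l}$ for all smooth $\varphi$ supported in $\overline U$. Fix an integer $J>m+k+l$, and a nonzero $\psi\in C_c^\infty(-1,1)$ whose moments of order less than $J$ vanish. With $x_0$ the centre of $U$, let
\[
\varphi_\e(x)=\prod_i\psi\Big(\frac{x_i-x_{0,i}}\e\Big).
\]
Then $\norm{\varphi_\e}^2=c\e^N$ and $\norm{\varphi_\e}_{\mathcal K}\le C\e^{-l}$. Each entry of $\nabla^r\varphi_\e$ is supported in a tube of width $2\e$ about an axis-parallel line through $x_0$. Outside $U$ it is $O(\e^{J+1-k})$, by Taylor expansion of the kernel in \eqref{eq:marchaud} and the vanishing of the moments. Hence $T(\varphi_\e)\le C\e^{J-k}$. The right side of \eqref{eq:prob} is then at most $C\e^{J-k-l}$, which tends to $0$ with $\e$.
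\end{proof}

\end{document}
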